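# Lexicographical polytopes with two orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the convex hull of the integer points of a box that are lexicographically at most one given point and, for a second and arbitrary ordering of the coordinates, lexicographically at least another one. We describe this polytope by linear inequalities in the original space, and separate them in $O(n^2\log n)$ arithmetic operations. For equal orderings, this gives back the known description of lexicographical polytopes. For distinct ones, exponentially many inequalities may be necessary.

*Keywords:* Lexicographical polytopes, polyhedral description, superdecreasing knapsacks, separation.

Fix integer points $\ell\le u$ of $\mathbb R^n$, two integer points $r,s$ of the box $[\ell,u]$, and a permutation $\tau$ of $\{1,\dots,n\}$. We write $x\preccurlyeq y$ if $x=y$ or if $x$ is smaller than $y$ at the first coordinate where they differ. We write $x\preccurlyeq_\tau y$ if $(x_{\tau(1)},\dots,x_{\tau(n)})\preccurlyeq(y_{\tau(1)},\dots,y_{\tau(n)})$. Our object is the *lexicographical polytope with two orders*

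$$P_\tau=\operatorname{conv}\{x\in\mathbb Z^n:\ \ell\le x\le u,\ r\preccurlyeq_\tau x,\ x\preccurlyeq s\}.$$

No relation between $r$ and $s$ is assumed. Dropping the condition $r\preccurlyeq_\tau x$ gives the *top-lexicographical polytope* $P^{\rm top}$, and dropping $x\preccurlyeq s$ gives the *bottom-lexicographical polytope* $P^{\rm bot}$. When $\tau$ is the identity, $P_\tau$ is the lexicographical polytope of Barbato, Grappe, Lacroix and Pira [4].

These polytopes come from pairs of knapsack constraints. A vector $a\in\mathbb R^n_+$ is *superdecreasing* if

$$\sum_{i>k}a_i(u_i-\ell_i)\le a_k\qquad\text{for }k=1,\dots,n.\tag{1}$$

In that case, $x\preccurlyeq y$ implies $ax\le ay$ for integer points of the box [4, 10]. Hence $ax\le b$ defines an initial segment of the order, and $ax\ge b$ a final segment. All such segments arise in this way, with $a_k=\prod_{i>k}(u_i-\ell_i+1)$. Applying this to each of the two orders gives the following.

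**Observation 1.** *Up to renumbering the coordinates, the nonempty polytopes $P_\tau$ are exactly the nonempty polytopes $\operatorname{conv}\{x\in\mathbb Z^n:\ell\le x\le u,\ ax\le b,\ a'x\ge b'\}$ in which $a$ and $a'$ are superdecreasing, each for its own ordering of the coordinates.*

The case of a single order is well understood. In the 0/1 case, $P^{\rm top}$ was described by Laurent and Sassano [11], see also [9], and the two-sided polytope by Muldoon et al. [12] and Angulo et al. [2]. For general boxes, $P^{\rm top}$ is described in [1, 4, 10], and Conforti et al. [5] use inequalities of the same kind as cutting planes. The main theorem of [4], first obtained by Gupte [10], is that $P_\tau=P^{\rm top}\cap P^{\rm bot}$ when $\tau$ is the identity, so that $4n$ inequalities suffice.

Less is known when the orders differ. Gupte [10] points out that his reduction to a lexicographical interval may already fail when one of the two knapsacks has zero coefficients. Observation 1 covers that situation, since zero coefficients can be placed last. Eldredge and Gupte [7] study the complexity of systems of lexicographical constraints with different orders, and show that their feasibility is NP-hard in general. To our knowledge, no description of $P_\tau$ was available for general $\tau$.

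The intersection theorem itself does not survive. Take $\tau=(2,1)$, the box $[0,1]\times[0,2]$, $s=(1,0)$ and $r=(0,1)$. Then $P_\tau$ lies in the line $x_1=0$, whereas $(\frac12,1)\in P^{\rm top}\cap P^{\rm bot}$. By fixing the other coordinates, this example can be embedded in every permutation other than the identity.

In this paper, we describe $P_\tau$ for all $\ell,u,r,s$ and $\tau$, and we solve its separation problem in $O(n^2\log n)$ arithmetic operations (Theorem 13). The inequalities are attached to monotone paths in a grid, and those of [4, 10] correspond to paths along its border. We recover the theorem for a single order (Corollary 14), and we show that two orders may require $2^{(n-3)/2}$ inequalities, even in the 0/1 case (Observation 17). Our system is not irredundant in general, and we do not treat two lexicographical upper bounds with different orders.

Section 1 gives an extended formulation of $P_\tau$ as a transportation problem on the grid, and derives three families of valid inequalities from it. Section 2 proves that these families are sufficient, by building a solution of the transportation problem from shortest paths. It ends with some special cases.

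## 1. Distributions on a grid

Following [4], let $p^i=(s_1,\dots,s_{i-1},s_i-1,u_{i+1},\dots,u_n)$ for $i\le n$, and $p^{n+1}=s$. An integer point $x$ of the box satisfies $x\preccurlyeq s$ if and only if $x\le p^i$ for some $i$. Similarly, for $j\le n$, let $q^j$ agree with $r$ on the coordinates $\tau(1),\dots,\tau(j-1)$, be equal to $r_{\tau(j)}+1$ on the coordinate $\tau(j)$, and agree with $\ell$ elsewhere. Let $q^{n+1}=r$. Since $\ell\le q^j$ and $p^i\le u$, the polytope $P_\tau$ is the convex hull of the union of the boxes $[q^j,p^i]$, some of which may be empty.

### 1.1. A transportation model for $P_\tau$

A *cell* is a pair $(i,j)\in\{1,\dots,n+1\}^2$. It lies in *row* $i$ and *column* $j$, and cells are compared componentwise. A *line* is a row or a column. For a coordinate $k$, let $\bar k=\tau^{-1}(k)$ be its rank in the second order. Set $h_{n+1}=h'_{n+1}=n+1$ and, for $k=1,\dots,n$,

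$$h_k=\begin{cases}0&\text{if }s_k=\ell_k,\\ \bar k-1&\text{if }r_k=s_k>\ell_k,\\ n+1&\text{otherwise,}\end{cases}\qquad h'_{\bar k}=\begin{cases}0&\text{if }r_k=u_k,\\ k-1&\text{if }s_k=r_k<u_k,\\ n+1&\text{otherwise.}\end{cases}$$

A cell $(i,j)$ is

- *blocked* if $(i,j)\ge(k,\bar k)$ for some $k$ with $r_k>s_k$;
- *open* if it is not blocked, $j\le h_i$ and $i\le h'_j$;
- *critical* if it is open and equals $(k,\bar k)$ for some $k$ with $s_k=r_k+1$;
- *feasible* if it is open and not critical.

Replacing $x$ by $-x$ and listing the coordinates in the order $\tau$ exchanges rows and columns. Every statement about rows therefore has a counterpart for columns, whose objects we mark with a prime.

**Observation 2.** *We have $q^j\le p^i$ if and only if $(i,j)$ is feasible.*

*Proof.* If $s_i=\ell_i$ or $r_{\tau(j)}=u_{\tau(j)}$, then both conditions fail. Otherwise, $p^i$ and $q^j$ lie in $[\ell,u]$. Then $q^j_k>p^i_k$ holds exactly when $(k,\bar k)\le(i,j)$ and $s_k-r_k<[k=i]+[\bar k=j]$, where a bracket is $1$ if its condition holds and $0$ otherwise. This happens for some $k$ with $s_k<r_k$ exactly when $(i,j)$ is blocked. It happens for some $k$ with $s_k=r_k$ exactly when $j>h_i$ or $i>h'_j$. The only other possibility is that $s_k=r_k+1$ and $(i,j)=(k,\bar k)$. □

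Each line contains at most one critical cell. If $(k,\bar k)$ is critical, then $h_k=h'_{\bar k}=n+1$. Consequently, for every open cell $(i,j)$,

$$i\ge k\ \Rightarrow\ (k,j)\text{ is open},\qquad j\ge\bar k\ \Rightarrow\ (i,\bar k)\text{ is open}.\tag{2}$$

A *distribution* $f$ assigns to the cells nonnegative masses $f_{ij}$ of total $1$. Its *marginals* are its vector $t$ of row sums and its vector $t'$ of column sums. For any vector $t$ indexed by rows, we write $t(I)=\sum_{i\in I}t_i$ and $z_i=\sum_{a\ge i}t_a$, and similarly $t'(J)$ and $z'_j$ for columns. For $i,j\le n$, let

$$m_i=u_i-s_i,\quad y_i(x)=u_i-x_i,\qquad m'_j=r_{\tau(j)}-\ell_{\tau(j)},\quad y'_j(x)=x_{\tau(j)}-\ell_{\tau(j)}.$$

The next statement is the disjunctive formulation of Balas [3], specialized to our boxes.

**Observation 3.** *A point $x$ belongs to $P_\tau$ if and only if there is a distribution on the feasible cells whose marginals satisfy*

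$$t_i+m_iz_i\le y_i(x)\qquad\text{for }i=1,\dots,n,\tag{3}$$

$$t'_j+m'_jz'_j\le y'_j(x)\qquad\text{for }j=1,\dots,n.\tag{4}$$

*Proof.* By Observation 2, $P_\tau$ is the union, over these distributions, of the Minkowski sums $\sum f_{ij}[q^j,p^i]=[\sum_jt'_jq^j,\sum_it_ip^i]$. The $k$th coordinate of $\sum_it_ip^i$ is $u_k-m_kz_k-t_k$. Thus $x\le\sum_it_ip^i$ is (3), and $x\ge\sum_jt'_jq^j$ is (4). □

### 1.2. Valid inequalities for $P_\tau$

A *path* is a sequence of cells that starts at $(1,1)$ and makes steps of the form $(i,j)\to(i+1,j)$ or $(i,j)\to(i,j+1)$, possibly none. A step of the first form *pays* row $i$ if $j\le h_i$. A step of the second form *pays* column $j$ if $i\le h'_j$. All other steps are *free*. Let $I(\Gamma)$ and $J(\Gamma)$ be the sets of rows and columns paid by a path $\Gamma$.

**Observation 4.** *Let $f$ be a distribution on the open cells, and let $\Gamma$ be a path ending at $(i,j)$. The total mass of the cells $(a,b)\ge(i,j)$ is at least $1-t(I(\Gamma))-t'(J(\Gamma))$.*

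*Proof.* This mass is $1$ at $(1,1)$. During a step $(a,b)\to(a+1,b)$, it decreases by $\sum_{c\ge b}f_{ac}$. This is at most $t_a$, and is zero if $b>h_a$. The other steps are symmetric. □

A *schedule* consists of an ordering of the $2n$ lines of index at most $n$ and, for each of these lines, a path that ends in it and pays only lines that come earlier in the ordering. Denote by $\Gamma_i$ the path of row $i$, and by $\Gamma'_j$ that of column $j$. There are finitely many schedules. Each one defines affine functions, recursively along its ordering, by

$$\begin{aligned}C_i(x)&=s_i-x_i+m_i\,L_{\Gamma_i}(x),\\ C'_j(x)&=x_{\tau(j)}-r_{\tau(j)}+m'_j\,L_{\Gamma'_j}(x),\end{aligned}\tag{5}$$

where the *length* of an arbitrary path $\Gamma$ is

$$L_\Gamma(x)=\sum_{i\in I(\Gamma)}C_i(x)+\sum_{j\in J(\Gamma)}C'_j(x).$$

Critical cells require one more family of functions. For a critical cell $(k,\bar k)$, let

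$$R_k=\{i>k:(i,\bar k)\text{ is open}\},\qquad R'_k=\{j>\bar k:(k,j)\text{ is open}\}.$$

We define sets $\mathcal V_{k,g}$ of affine functions for $g=n+1,n,\dots,k+1$. Let $\mathcal V_{k,n+1}$ be empty if $n+1\in R_k$, and $\{0\}$ otherwise. For $g\le n$, the set $\mathcal V_{k,g}$ consists of

- the function $y_g/m_g$, if $m_g>0$;
- the functions $(y_g+V)/(m_g+1)$ with $V\in\mathcal V_{k,g+1}$, if $g\in R_k$;
- the functions of $\mathcal V_{k,g+1}$, if $g\notin R_k$.

All these functions are nonnegative on $[\ell,u]$. A minimum over an empty set will be $+\infty$.

**Lemma 5.** *Let $x\in[\ell,u]$, let $(k,\bar k)$ be critical, and let $k<g\le n+1$ and $\omega\ge0$. The following are equivalent:*

1. *some nonnegative vector $(t_g,\dots,t_{n+1})$ of sum $\omega$ vanishes outside $R_k$ and satisfies (3) for $g\le i\le n$;*
2. *$\omega\le V(x)$ for all $V\in\mathcal V_{k,g}$.*

*Proof.* We use downward induction on $g$, the case $g=n+1$ being clear. Let $g\le n$ and $\rho=\min\{V(x):V\in\mathcal V_{k,g+1}\}$. By induction, the conditions on the rows after $g$ allow exactly the values $0\le z_{g+1}\le\rho$. It remains to satisfy $t_g=\omega-z_{g+1}\ge 0$ and $t_g+m_g\omega\le y_g(x)$.

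If $g\notin R_k$, then $t_g=0$, and the conditions are $\omega\le\rho$ and $m_g\omega\le y_g(x)$. If $g\in R_k$, then the smallest possible $t_g$ is $\max(0,\omega-\rho)$, and the conditions are $(m_g+1)\omega\le y_g(x)+\rho$ and $m_g\omega\le y_g(x)$. In both cases, the last condition is automatic when $m_g=0$. □

Given a schedule, let

$$\mathcal U_k=\Big\{V+\sum_{i\in R_k,\ i<g}C_i\ :\ k<g\le n+1,\ V\in\mathcal V_{k,g}\Big\}.\tag{6}$$

Define $\mathcal U'_k$ in the same way from $R'_k,y',m',C'$, with $\bar k<g\le n+1$.

Suppose that $x\in[\ell,u]$, and that $t\ge0$ satisfies (3) and $t_i\le C_i(x)$ for all $i\le n$. Setting the entries of $t$ outside $R_k$ to zero preserves (3). Hence Lemma 5 gives

$$t(R_k)\le U(x)\qquad\text{for all }U\in\mathcal U_k.\tag{7}$$

**Lemma 6.** *For every schedule, the following inequalities are valid for $P_\tau$:*

$$C_i(x)\ge0,\quad C'_i(x)\ge0\qquad\text{for }i=1,\dots,n,\tag{8}$$

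$$L_\Gamma(x)\ge1\qquad\text{for every path }\Gamma\text{ ending at a blocked cell},\tag{9}$$

$$L_\Gamma(x)+U(x)+U'(x)\ge1,\tag{10}$$

*where (10) is taken for every critical cell $(k,\bar k)$, every path $\Gamma$ ending at a cell $\ge(k,\bar k)$, and all $U\in\mathcal U_k$ and $U'\in\mathcal U'_k$.*

*Proof.* Let $x\in P_\tau$, and let $f$ be given by Observation 3. We show, along the ordering of the schedule, that $t_i\le C_i(x)$ and $t'_j\le C'_j(x)$. By induction and Observation 4, we have $z_i\ge1-L_{\Gamma_i}(x)$. Then (3) gives
$$t_i\le y_i(x)-m_i+m_iL_{\Gamma_i}(x)=C_i(x).$$
Columns are symmetric, and (8) follows.

Consequently, if a path $\Gamma$ ends at $(i,j)$, then the cells $\ge(i,j)$ have total mass at least $1-L_\Gamma(x)$. If $(i,j)$ is blocked, this mass is zero, which gives (9).

Finally, let $(k,\bar k)$ be critical. It carries no mass. By (2), every other open cell $\ge(k,\bar k)$ has its row in $R_k$ or its column in $R'_k$. Thus $1-L_\Gamma(x)\le t(R_k)+t'(R'_k)$, and (7) gives (10). □

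In the example of the introduction, the cell $(2,1)$ is blocked, and (9) gives the missing inequality $1-x_1\ge1$.

For an instance of (10), take the 0/1 cube with $\tau=(2,1,3,5,4)$, $s=(1,0,1,0,1)$ and $r=(1,0,0,0,1)$. The cell $(3,3)$ is critical, and the path reaching it through $(3,1)$ pays only row $1$. Here $\mathcal U_3=\{1-x_4\}$ and $\mathcal U'_3=\{x_5\}$, so we obtain $(1-x_1)+(1-x_4)+x_5\ge1$.

## 2. Lexicographical polytopes with two orders

We now prove the converse of Lemma 6. We first choose a schedule suited to the point $x$, and read marginals from its shortest paths. These marginals are realized by a distribution on the open cells, from which we then clear the critical cells.

### 2.1. Marginals from shortest paths

A schedule is *tight* at $x$ if $x$ satisfies (8) and if, for each line of the schedule with path $\Gamma$, every path ending in that line has length at least $\min(1,L_\Gamma(x))$ at $x$.

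**Lemma 7.** *Given $x\in[\ell,u]$, one can find in $O(n^2\log n)$ arithmetic operations either a schedule that is tight at $x$, or a schedule for which $x$ violates (8).*

*Proof.* Run Dijkstra's algorithm [6] on the grid from $(1,1)$, fixing the lengths of the steps during the run as follows. Whenever a cell is extracted from the queue, consider each of its two lines that has index at most $n$ and is not yet in the schedule. Append this line to the schedule, assign to it the path just found to the cell, and compute its value at $x$ by (5). This path pays only lines of previously extracted cells, so the assignment is legitimate. The steps leaving the cell now have known lengths, and are relaxed as usual.

If a negative value appears, stop. Complete the schedule with the remaining rows in increasing order, reached along column $1$, and then with the remaining columns in increasing order, reached along row $1$. The point $x$ violates (8) for this schedule.

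Otherwise, the run is an ordinary run of Dijkstra's algorithm for the final lengths, which are nonnegative. Cells are extracted by nondecreasing distance, so each line receives a shortest path to it, and the schedule is tight. The grid has $O(n^2)$ cells and steps, which gives the running time. □

In the rest of this subsection, we fix $x\in[\ell,u]$ and a schedule that is tight at $x$. All lengths are evaluated at $x$, and are nonnegative. For $1\le i,j\le n+2$, let $d(i,j)$ be the minimum of $1$ and of the lengths of the paths ending at a cell $\ge(i,j)$. The function $d$ is nondecreasing, $d(1,1)=0$, and $d(i,j)=1$ if $i$ or $j$ equals $n+2$. For $i,j\le n+1$, set

$$t_i=d(i+1,1)-d(i,1),\qquad t'_j=d(1,j+1)-d(1,j).\tag{11}$$

Both vectors are nonnegative and have sum $1$. Moreover, $z_i=1-d(i,1)$.

**Lemma 8.** *The vector $t$ has the following properties, and $t'$ has the symmetric ones.*

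1. *It satisfies (3), and $t_i\le C_i(x)$ for $i\le n$.*
2. *If $z_{i+1}>0$ and $t_i<C_i(x)$, then a path of length $d(i+1,1)<1$ ends at a cell $(i+1,b)$ with $b>h_i$.*
3. *For every cell $(i,j)$, we have $d(i+1,j)\le d(i,j)+t_i$. If $j>h_i$, then $d(i+1,j)=d(i,j)$.*

*Proof.* Let $i\le n$. A path ending at a cell $\ge(i,j)$ either ends beyond row $i$, or can be extended to row $i+1$ by one step. This step has length at most $C_i(x)$, and is free if $j>h_i$. Hence

$$d(i+1,j)\le d(i,j)+C_i(x),\tag{12}$$

and the second assertion of 3 holds. That assertion is vacuous for $i=n+1$.

Taking $j=1$ in (12) gives $t_i\le C_i(x)$. If $d(i,1)=1$, then $t_i=z_i=0$ and (3) holds. Otherwise, tightness gives $L_{\Gamma_i}(x)=d(i,1)$. Then $C_i(x)=y_i(x)-m_iz_i$, and (3) holds again. This proves 1.

Under the assumptions of 2, we have $d(i+1,1)<1$. Take a path attaining this value, and stop it when it enters row $i+1$, say at $(i+1,b)$. Before its last step, it has length at least $d(i,1)$. The last step therefore has length at most $t_i<C_i(x)$, so it is free. This proves 2.

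It remains to prove the first assertion of 3 when $j\le h_i$. If $z_{i+1}=0$, which includes the case $i=n+1$, then $d(i,j)+t_i\ge d(i,1)+t_i=1$. If $t_i=C_i(x)$, use (12). In the remaining case, 2 gives $d(i+1,j)\le d(i+1,1)=d(i,1)+t_i\le d(i,j)+t_i$. □

A set $I$ of rows and a set $J$ of columns *cover* the cell $(i,j)$ if $i\in I$ or $j\in J$.

**Lemma 9.** *Assume that $x$ also satisfies (9).*

1. *If $I$ and $J$ cover all the open cells, then $t(I)+t'(J)\ge1$.*
2. *If the only open cell that they leave uncovered is a critical cell $(k,\bar k)$, then $t(I)+t'(J)\ge d(k,\bar k)+t(R_k)+t'(R'_k)$.*

*Proof.* Walk from $(1,1)$ by the following rule. At an unblocked cell $(i,j)$, move to $(i+1,j)$ if $i\in I$ or $j>h_i$. Failing that, move to $(i,j+1)$ if $j\in J$ or $i>h'_j$. The walk stops when an index reaches $n+2$, at a blocked cell, or at an uncovered open cell. By Lemma 8.3, the value of $d$ at its end is at most the sum of the $t_i$ and $t'_j$ over the lines of $I$ and $J$ that it has left.

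In case 1, the walk stops in one of the first two ways. By (9), $d$ equals $1$ there, and the result follows.

In case 2, we have $k\notin I$, $\bar k\notin J$ and $h_k=h'_{\bar k}=n+1$. The walk can therefore leave neither row $k$ nor column $\bar k$. No cell $\le(k,\bar k)$ is blocked, so the walk stops at $(k,\bar k)$. Thus
$$d(k,\bar k)\le\sum_{i\in I,\ i<k}t_i+\sum_{j\in J,\ j<\bar k}t'_j.$$
The other open cells of column $\bar k$ and row $k$ are covered, so $R_k\subseteq I$ and $R'_k\subseteq J$. These lines do not occur in the above sums, and the result follows. □

### 2.2. Description of $P_\tau$

We use the following standard consequence of the max-flow min-cut theorem [8]. Two nonnegative vectors $t,t'$, each of sum $1$, are the marginals of a distribution on a set $E$ of cells if and only if $t(I)+t'(J)\ge1$ whenever $I$ and $J$ cover $E$.

**Lemma 10.** *Let $x\in[\ell,u]$. If $x$ satisfies (9) and (10) for one schedule that is tight at $x$, then $x\in P_\tau$.*

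*Proof.* Define $t,t'$ by (11). They satisfy (3) and (4) by Lemma 8.1. By Lemma 9.1, they are the marginals of a distribution on the open cells. Among these distributions, choose $f$ with the least total mass on the critical cells. Call a critical cell *loaded* if it has positive mass. If there is none, Observation 3 concludes.

**Claim 11.** *Let $(k,\bar k)$ be loaded.*

1. *The rows of $R_k$ carry mass only in column $\bar k$. In particular, no cell $\ge(k+1,\bar k+1)$ carries mass.*
2. *If $i\in R_k$ and $z_{i+1}>0$, then $t_i=C_i(x)$.*
3. *We have $f_{k\bar k}+t(R_k)+t'(R'_k)\le1-d(k,\bar k)$.*

*Proof.* Suppose that $f_{ij}>0$ with $i\in R_k$ and $j\ne\bar k$. The cell $(i,\bar k)$ is open, and so is $(k,j)$ by (2). Neither is critical. Moving a small mass from $(k,\bar k)$ and $(i,j)$ to these two cells preserves the marginals, and contradicts the choice of $f$. By (2), every open cell $\ge(k+1,\bar k+1)$ has its row in $R_k$. This proves 1.

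If 2 fails for $i$, then Lemma 8.2 gives a path of length less than $1$ ending at $(i+1,b)$, with $b>h_i\ge\bar k$. By Observation 4 and Lemma 8.1, some cell $\ge(i+1,b)$ carries mass. This contradicts 1.

For 3, form a digraph on the lines. It has an arc from row $i$ to column $j$ when $(i,j)$ is feasible, and an arc from column $j$ to row $i$ when $f_{ij}>0$. Column $\bar k$ is not reachable from row $k$. Otherwise, there would be a directed cycle through the arc from column $\bar k$ to row $k$. Slightly increasing $f$ on its arcs of the first kind and decreasing $f$ on the others would preserve the marginals and lower the critical mass.

Let $I$ be the set of rows not reachable from row $k$, and let $J$ be the set of reachable columns. They cover all feasible cells, and do not cover $(k,\bar k)$. They also cover every other critical cell $(e,\bar e)$. Indeed, otherwise both $(k,\bar e)$ and $(e,\bar k)$ would be uncovered, whereas one of them is feasible by (2). Finally, no cell of $I\times J$ carries mass. Hence $t(I)+t'(J)=1-f_{k\bar k}$, and Lemma 9.2 gives 3. ■

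For a loaded cell $(k,\bar k)$, let $\mu_k=\min\{U(x):U\in\mathcal U_k\}$, and define $\mu'_k$ similarly. By (7), we have $t(R_k)\le\mu_k$ and $t'(R'_k)\le\mu'_k$. By Claim 11.3, $d(k,\bar k)<1$, so this value is the length of a path, and (10) gives $1-d(k,\bar k)\le\mu_k+\mu'_k$. Using Claim 11.3 again, we can write

$$f_{k\bar k}=\varepsilon_k+\varepsilon'_k,\qquad 0\le\varepsilon_k\le\mu_k-t(R_k),\qquad 0\le\varepsilon'_k\le\mu'_k-t'(R'_k).\tag{13}$$

We will remove the part $\varepsilon_k$ by moving mass within columns, and the part $\varepsilon'_k$ by moving mass within rows.

**Claim 12.** *Let $(k,\bar k)$ be loaded, with $\varepsilon_k>0$. Then no loaded cell lies in a row after $k$. Moreover, there is a distribution $f+\Delta$ on the open cells such that:*

- *its column sums are $t'$, and its row sums satisfy (3);*
- *$\Delta_{k\bar k}=-\varepsilon_k$, and $\Delta$ vanishes on the other critical cells;*
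- *every other negative entry of $\Delta$ lies in a row after $k$.*

*Proof.* First, no row $e>k$ with $t_e>0$ comes after all the rows of $R_k$. Otherwise $n+1\notin R_k$, so $\sum_{i\in R_k}C_i$ belongs to $\mathcal U_k$. By Claim 11.2, its value at $x$ is $t(R_k)$, and (13) forces $\varepsilon_k=0$.

Suppose that $(e,\bar e)$ is loaded and $e>k$. By Claim 11.1, we have $e\notin R_k$. Since $h_e=h'_{\bar k}=n+1$, the cell $(e,\bar k)$ is blocked. Then $e$ comes after all the rows of $R_k$, which we have just excluded. This proves the first assertion.

For $g>k$, let $O_g$ be the total mass of the rows $i\ge g$ outside $R_k$. These rows carry no mass in column $\bar k$, and the first paragraph shows that $O_{n+1}=0$. Let $g$ be the smallest index in $\{k+1,\dots,n+1\}$ with $O_g\le\varepsilon_k$. If $g>k+1$, then $g-1\notin R_k$ and $t_{g-1}>\varepsilon_k-O_g\ge0$. So, in all cases, Claim 11.2 gives $t_i=C_i(x)$ for every $i\in R_k$ with $i<g$. By (6) and (13),

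$$\omega:=\varepsilon_k+\sum_{i\in R_k,\ i\ge g}t_i\ \le\ V(x)\qquad\text{for all }V\in\mathcal V_{k,g}.$$

Let $(\tilde t_g,\dots,\tilde t_{n+1})$ be a vector of sum $\omega$ given by Lemma 5. Modify $f$ as follows.

(a) Move all the mass of the rows $i\ge g$ outside $R_k$ to row $k$, keeping it in the same columns. If $g>k+1$, do the same with a mass $\varepsilon_k-O_g$ of row $g-1$.

(b) Subtract $\varepsilon_k$ from $f_{k\bar k}$, and replace $f_{i\bar k}$ by $\tilde t_i$ for each $i\in R_k$ with $i\ge g$.

Both operations preserve the column sums. By (2) and the definition of $R_k$, the cells that receive mass are open. They lie in row $k$ or column $\bar k$ and differ from $(k,\bar k)$, so they are not critical. Apart from $(k,\bar k)$, the cells that lose mass lie in rows after $k$, and hence are not critical either.

It remains to check (3). By Claim 11.1, the new sum of each row $i\ge g$ is $\tilde t_i$, so (3) holds for these rows. If $g=k+1$, then row $g-1=k$ gains $O_g$ and loses $\varepsilon_k$. If $g>k+1$, then row $k$ gains and loses $\varepsilon_k$, while row $g-1$ loses $\varepsilon_k-O_g$. In both cases, $t_i$ is unchanged for $i<g-1$, and $t_{g-1}$ does not increase. Thus $z_i=1-\sum_{a<i}t_a$ is unchanged for $i<g$, and (3) holds for these rows too. ■

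Let $(k,\bar k)$ be the loaded cell with the largest row index, and $(e,\bar e)$ the one with the largest column index. By Claim 12 and its counterpart for columns, all the parts in (13) vanish except possibly $\varepsilon_k$ and $\varepsilon'_e$. Let $\Delta$ and $\Delta'$ be the corresponding modifications of $f$, each being zero if its part is zero.

We check that $f+\Delta+\Delta'$ is nonnegative. Apart from $(k,\bar k)$, a cell where $\Delta$ is negative carries mass and lies in a row after $k$. It is therefore not loaded and, by Claim 11.1, its column is at most $\bar k\le\bar e$. Apart from $(e,\bar e)$, a cell where $\Delta'$ is negative lies in a column after $\bar e$. So the two modifications can both be negative only at $(k,\bar k)$, and only if $k=e$. In that case, their sum there is $-f_{k\bar k}$.

Hence $f+\Delta+\Delta'$ is a distribution on the open cells. By (13), it vanishes on the critical ones. Its row sums are those of $f+\Delta$, and its column sums are those of $f+\Delta'$. It thus satisfies (3) and (4), and Observation 3 gives $x\in P_\tau$. □

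**Theorem 13.** *For every integer box $[\ell,u]$, all integer points $r,s$ of this box and every permutation $\tau$,*

$$P_\tau=\{x\in\mathbb R^n:\ \ell\le x\le u,\ x\text{ satisfies (8), (9) and (10) for every schedule}\}.$$

*Given $x\in\mathbb R^n$, one can decide whether $x\in P_\tau$, and otherwise compute an inequality of this system violated by $x$, in $O(n^2\log n)$ arithmetic operations and comparisons.*

*Proof.* One inclusion is Lemma 6. If $x$ satisfies the system, then Lemma 7 provides a schedule that is tight at $x$, and Lemma 10 gives $x\in P_\tau$.

To separate $x$, check the bounds and apply Lemma 7. If this yields a tight schedule, then by Lemma 10 it suffices to test (9) and (10) for this schedule. The distances computed by Dijkstra's algorithm give all the values $d(i,j)$ in $O(n^2)$ further operations. Inequalities (9) hold if and only if $d=1$ on the blocked cells. Inequalities (10) hold if and only if

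$$d(k,\bar k)+\min_{U\in\mathcal U_k}U(x)+\min_{U'\in\mathcal U'_k}U'(x)\ge1$$

for each of the at most $n$ critical cells. For each of them, the recursive definition of $\mathcal V_{k,g}$ gives these two minima in $O(n)$ operations.

Finally, the coefficients of a violated inequality are obtained by substituting (5), from the last line of the schedule to the first. Each of these $2n$ substitutions takes $O(n)$ operations. □

### 2.3. Special cases

The *straight* schedule lists the rows in increasing order and reaches them along column $1$. It then lists the columns in increasing order and reaches them along row $1$. Suppose that $r_1\ne s_1$ and $r_{\tau(1)}\ne s_{\tau(1)}$. Then $h_i=0$ only when $s_i=\ell_i$, and (5) becomes

$$C_k(x)=s_k-x_k+(u_k-s_k)\sum_{i<k,\ s_i>\ell_i}C_i(x),$$

with a symmetric formula for columns. These are the functions $-A_k$ and, after reordering the coordinates, $-B_k$ of [4]. By [4, Theorem 5 and Corollary 7], the bounds together with $C_k\ge0$ for all $k$ describe $P^{\rm top}$, and the bounds together with $C'_k\ge0$ for all $k$ describe $P^{\rm bot}$. The next two corollaries refer to this schedule.

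**Corollary 14.** *If $\tau(1)=1$ and $r_1<s_1$, then $P_\tau$ is described by the bounds and the inequalities (8) of the straight schedule. That is, $P_\tau=P^{\rm top}\cap P^{\rm bot}$.*

*Proof.* Let $x$ satisfy these inequalities. A path ending at a cell $\ge(2,2)$ pays row $1$ and column $1$, so its length is at least $C_1(x)+C'_1(x)=s_1-r_1\ge1$. Hence the straight schedule is tight, (9) holds, and (10) holds for $k\ne1$.

Suppose that $(1,1)$ is critical, and define $t$ by (11). Column $1$ has no blocked cell. So every row $i>1$ outside $R_1$ has $h_i=0$, and then $t_i=0$ by Lemma 8.3. By (7), each $U\in\mathcal U_1$ satisfies $U(x)\ge1-t_1\ge1-C_1(x)$. Similarly, $U'(x)\ge1-C'_1(x)$ for $U'\in\mathcal U'_1$. These two lower bounds add up to $1$, so (10) holds, and Lemma 10 applies. □

When $\tau$ is the identity and $r\preccurlyeq s$, the coordinates of the common prefix of $r$ and $s$ are constant on $P^{\rm top}\cap P^{\rm bot}$ and can be deleted. Corollary 14 thus contains the intersection theorem of [10] and [4, Theorem 8].

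For arbitrary orders, $5n$ inequalities still suffice when no difference $s_k-r_k$ equals $0$ or $1$.

**Corollary 15.** *If $s_k-r_k\notin\{0,1\}$ for all $k$, then $P_\tau$ is the set of points of $P^{\rm top}\cap P^{\rm bot}$ that satisfy*

$$\sum_{i<k,\ s_i>\ell_i}C_i(x)+\sum_{j<\bar k,\ r_{\tau(j)}<u_{\tau(j)}}C'_j(x)\ge1\qquad\text{for every }k\text{ with }r_k>s_k.$$

*Proof.* All the $h_i$ and $h'_j$ are $0$ or $n+1$, so the lines paid by a path depend only on its last cell. At a point of $P^{\rm top}\cap P^{\rm bot}$, the length is nondecreasing in that cell. Hence the straight schedule is tight, and (9) reduces to the above inequalities. There is no critical cell, so Lemmas 6 and 10 conclude. □

In the 0/1 case, the coefficients can always be taken in $\{0,\pm1\}$.

**Corollary 16.** *If $\ell=\mathbf 0$ and $u=\mathbf 1$, then $P_\tau$ is described by the bounds and by inequalities of the form $\sum_{i\in I}(1-x_i)+\sum_{i\in J}x_i\ge1$, with $I$ and $J$ disjoint.*

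*Proof.* A row $i\le n$ that is paid by a path or belongs to some $R_k$ has $s_i=1$. Hence $m_i=0$ and $C_i=1-x_i$. For a row with $s_i=0$, we have $m_i=1$, and $C_i\ge0$ reads $(1-x_i)+L_{\Gamma_i}\ge1$. Columns are symmetric.

Thus every inequality of Theorem 13 other than a bound states that a nonnegative integer combination of the $1-x_i$ and the $x_i$ is at least $1$. Lowering its positive coefficients to $1$ strengthens it on the cube and keeps the same 0/1 solutions. If it involves both $x_i$ and $1-x_i$, then it follows from the bounds. □

Even in this case, no description of polynomial size exists in the original space.

**Observation 17.** *For every odd $n\ge7$, there is a polytope $P_\tau\subseteq[0,1]^n$ such that every linear system describing it in $\mathbb R^n$ has at least $2^{(n-3)/2}$ inequalities.*

*Proof.* Let $n=2N+1$. Let $\tau$ exchange $2g-1$ and $2g$ for $g=1,\dots,N$, and fix $n$. Take $s=(1,0,\dots,1,0,0)$ and $r=(1,0,\dots,1,0,1)$, and write $a_g=1-x_{2g-1}$ and $b_g=x_{2g}$. A 0/1 point lies in $P_\tau$ if and only if some pair $(a_g,b_g)$ is nonzero and the first such pair is $(1,1)$.

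As in Observation 3, a point of the cube therefore lies in $P_\tau$ if and only if there is $\lambda\in\mathbb R^N_+$ of sum $1$ such that $a_g$ and $b_g$ lie in $[\lambda_g,\lambda_1+\dots+\lambda_g]$ for all $g$. Restrict attention to the points with $x_n=0$, $a_1=b_1=\frac12$ and $a_g,b_g\le\frac12$ for all $g$. For these, membership amounts to
$$\sum_{g\ge2}\min(a_g,b_g)\ge\tfrac12.$$

Consider the $2^{N-1}$ such points with $\{a_g,b_g\}=\{\frac12,\frac1{2N}\}$ for all $g\ge2$. For each of them, the sum is $\frac12-\frac1{2N}$, so none is in $P_\tau$. At the midpoint of two distinct ones, the sum is larger by at least $\frac14-\frac1{4N}\ge\frac1{2N}$, so the midpoint is in $P_\tau$. Consequently, a valid inequality cuts off at most one of these points. □
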